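# An elementary derivation of the onset of instability in games with many players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanders, Farmer and Galla found that in a large random $p$-player game with competitive payoffs, the fixed point of adaptive learning is stable only if the rate of memory loss exceeds a threshold that grows as $\sqrt{e(p-1)}$. Their calculation uses a path integral, a Fourier analysis of fluctuations and a scaling ansatz. We give an elementary proof. In the phase described by their fixed point ansatz, both the self-consistency equations and the stability condition follow from giving each player one more action. The threshold then follows from a classical inequality for the variance of a function of a Gaussian variable. For every $p$, the stability boundary lies within $2\sqrt{e/(p-1)}$ of $\sqrt{e(p-1)}$.

## I. Introduction

Traders, competing species and networked algorithms all adapt to opponents who are adapting in turn. An equilibrium describes such a system well only if the process of adaptation can come to rest. One way to ask how often this happens is to draw a game at random and let the players learn it.

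Opper and Diederich [1] took this approach to replicator dynamics, and located the loss of stability at the point where fluctuations about the fixed point diverge. Sato, Akiyama and Farmer [2] observed chaotic learning in a game as small as rock–paper–scissors. Galla and Farmer [3] mapped out the phases of learning in random two-player games with many actions. Sanders, Farmer and Galla [4], hereafter SFG, treated $p$ players. Their main analytical result is that, for competitive games, the stability boundary approaches the line on which the rate of memory loss equals $\sqrt{e(p-1)}$. The unstable region therefore grows without bound. Later work has carried the generating-functional method to coordination games [5] and to games with two actions per player [6]. We know of no simpler derivation of the large-$p$ result than the original one.

In this paper we prove that result by elementary means. The main observation is that the stability condition bounds the mean square derivative of a function of one Gaussian variable. By the Poincaré inequality it also bounds the variance of that function, so a stable fixed point is close to uniform play. The threshold, including the constant $e$, then comes from minimizing $(1+t)^{p-1}/t$.

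We also derive the equations to which this argument applies, using the cavity method [7]. Bunin [8] applied this method to random Lotka–Volterra systems, for which rigorous results have since been obtained by message passing [9]. We control the errors by building an approximate solution and correcting it, as in leave-one-out analyses of regression [10].

Section II defines the model and its stable phase. Section III states the results and locates the boundary. Section IV compares the argument and its scope with those of SFG, and Sec. V concludes. The Appendix contains the cavity argument and the behavior of the order parameters on the boundary.

## II. Model

### A. Learning dynamics

There are $p\ge2$ players with $N$ actions each, and we write $n=p-1$. Player $\mu$ uses action $i$ with probability $x_i^\mu/N$, so each player's *weights* $x_i^\mu>0$ have mean one. In continuous time, experience-weighted attraction learning [11] takes the Sato–Crutchfield form [12]

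$$
\frac{\dot x_i^\mu}{x_i^\mu}=-T\ln x_i^\mu+F_i^\mu(\mathbf x)-\rho^\mu,\qquad
F_i^\mu(\mathbf x)=\sum_{\mathbf i:\,i_\mu=i}\Pi^\mu_{\mathbf i}\prod_{\kappa\ne\mu}x^\kappa_{i_\kappa}. \tag{1}
$$

Here $\Pi^\mu_{\mathbf i}$ is the payoff to $\mu$ at the outcome $\mathbf i=(i_1,\dots,i_p)$, and $\rho^\mu$ preserves normalization. The parameter $T>0$ is the ratio of memory loss to intensity of choice. SFG denote it by $\alpha/\beta=1/r$.

In terms of the attractions $Q=F(\mathbf x)$, a fixed point is a solution of

$$
Q=F(\sigma(Q)),\qquad \sigma_i^\mu(Q)=\frac{Ne^{Q_i^\mu/T}}{\sum_j e^{Q_j^\mu/T}}. \tag{2}
$$

Its weights are $\mathbf x=\sigma(Q)$, and $T\ln x_i^\mu=Q_i^\mu-\rho^\mu$.

### B. Random games with $p$ players

The payoffs are jointly Gaussian with mean zero, and are independent for different outcomes. For a single outcome,

$$
\mathbb E\big[(\Pi_{\mathbf i}^\mu)^2\big]=N^{-n},\qquad
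\mathbb E\big[\Pi_{\mathbf i}^\mu\Pi_{\mathbf i}^\nu\big]=\frac{\Gamma}{n}N^{-n}\quad(\mu\ne\nu). \tag{3}
$$

We consider the whole range treated analytically by SFG, $-1\le\Gamma\le0$. It runs from zero-sum games to games with independent payoffs. The limit $N\to\infty$ is taken at fixed $p$, $T$ and $\Gamma$.

### C. The stable phase

Add a small constant field $h$ to $F$. At a fixed point let $J=F'(\mathbf x)$ and $D=\sigma'(Q)$. The matrix $D$ is block diagonal. Its blocks, and the responses $M=\partial Q/\partial h$ and $R=\partial\mathbf x/\partial h$, are

$$
D^{\mu\mu}=\frac1T\Big(\operatorname{diag}\mathbf x^\mu-\frac{\mathbf x^\mu\mathbf x^{\mu\top}}N\Big),\qquad
M=(I-JD)^{-1},\qquad R=DM. \tag{4}
$$

In particular $M=I+JR$. The order parameters are $\rho^\mu$ and

$$
q^\mu=\frac1N\sum_i(x_i^\mu)^2,\qquad
\chi^\mu=\frac1N\sum_iR_{ii}^{\mu\mu},\qquad
S^\mu=\frac1N\sum_{i,\nu,j}(R_{ij}^{\mu\nu})^2 .
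$$

The last is the mean square response to a random static field. It is the zero-frequency fluctuation whose divergence marks the instability in [1, 4].

SFG describe the stable phase by an ansatz: there is a unique fixed point, its order parameters are deterministic and common to all players, and its fluctuations are finite. We make this precise as follows. "With high probability" (w.h.p.) means with probability tending to one. We write $X\prec a_N$ if, for every $\epsilon>0$, $\|X\|\le N^\epsilon a_N$ w.h.p. Norms are Euclidean or operator norms.

**Definition.** The point $(T,\Gamma)$ is in the *stable phase* if there are finite constants $q$, $\rho$, $S$, $\chi\ge0$, $\delta>0$ and $K_1,K_2,\dots$ with the following properties.

1. *Uniqueness.* W.h.p. exactly one fixed point has $|q^\mu-q|<\delta$ for all $\mu$, and $I-JD$ is invertible there.
2. *Self-averaging.* At this fixed point, $(q^\mu,\rho^\mu,\chi^\mu,S^\mu)\to(q,\rho,\chi,S)$ in probability for every $\mu$.
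3. *No outliers.* For each $k$ and $\mu$, $N^{-1}\sum_i(x_i^\mu)^k\le K_k$ w.h.p. Also $R\prec1$.

## III. Cavity approach

### A. Fixed point equations and stability condition

Angle brackets denote an average over a standard Gaussian variable $z$, and $x'=dx/dz$.

**Proposition.** *In the stable phase, the weight of a given action converges in distribution to $x(z)$, where $x(z)>0$ solves*

$$
T\ln x-\Gamma q^{n-1}\chi\,x=q^{n/2}z-\rho\qquad(z\in\mathbb R). \tag{5}
$$

*The order parameters satisfy*

$$
\langle x\rangle=1,\qquad\langle x^2\rangle=q,\qquad\langle x'\rangle=q^{n/2}\chi, \tag{6}
$$

*and the following stability condition holds, with strict inequality:*

$$
n\langle x'^2\rangle\le q. \tag{7}
$$

The proof is in Appendix A1. Its idea is that a new action receives a Gaussian payoff from the existing fixed point. The other players respond to the new action, and their response produces the term proportional to $\chi$.

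Equations (5) and (6) are the fixed point equations of SFG. Differentiating (5) gives

$$
x'=q^{n/2}g,\qquad g=\big(T/x-\Gamma q^{n-1}\chi\big)^{-1},
$$

so (7) is their stability condition $\langle g^2\rangle\le1/(nq^{n-1})$. As in their work, the *stable region* is the set of $(T,\Gamma)$ for which (5)–(7) have a solution. The *unstable region* is the rest of the strip $T>0$, $-1\le\Gamma\le0$. By the Proposition, no point of the unstable region is in the stable phase.

### B. The limit of many players

**Theorem.** *Let $n=p-1\ge1$ and $-1\le\Gamma\le0$.*

*(a) Equations (5)–(7) have no solution if*

$$
T<\sqrt{e(n-1)}+\Gamma\sqrt{e/n}.
$$

*For $\Gamma=0$ they have no solution if $T<\sqrt{en}$.*

*(b) If $T>\sqrt{en}$, they have a solution with strict inequality in (7).*

*(c) For $n\ge2$ there is a value of $T$ at which they have a solution with equality in (7). As $n\to\infty$, all such marginal solutions satisfy, uniformly in $\Gamma$,*

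$$
\begin{aligned}
T&=\sqrt{en}+O(n^{-1/2}), & q&=1+1/n+O(n^{-2}),\\
\chi&=1/\sqrt{en}+O(n^{-3/2}), & \rho&=\big(\tfrac12+\Gamma\big)\sqrt{e/n}+O(n^{-1}).
\end{aligned}
$$

Since $\sqrt n-\sqrt{n-1}\le1/\sqrt n$, parts (a) and (b) place the entire boundary within $2\sqrt{e/n}$ of the line $T=\sqrt{en}$. Integrating over $\Gamma$, the area $A$ of the unstable region satisfies

$$
\sqrt{e(p-1)}-\frac32\sqrt{\frac e{p-1}}\;\le\;A\;\le\;\sqrt{e(p-1)}. \tag{8}
$$

In particular, any given $(T,\Gamma)$ is unstable once there are enough players. We prove (a) and (b) here, and (c) in Appendix A2.

### C. Instability for long memory

Given a solution of (5) and (6), set

$$
m=\langle x'\rangle,\qquad s=q^{n/2}/T,\qquad\theta=-\Gamma m/q,\qquad c=\rho/T. \tag{9}
$$

Then (5) reads

$$
\ln x+s\theta x=sz-c. \tag{10}
$$

We must have $\theta\ge0$, since otherwise the left side is bounded above and there is no solution for large $z$. Hence $x(z)$ is unique and smooth, and

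$$
sx=x'+s\theta xx',\qquad 0<x'\le sx\le se^{sz-c}. \tag{11}
$$

All the averages below are therefore finite.

We use the Gaussian variance bounds [13, 14], the upper one being the Poincaré inequality:

$$
m^2\le q-1\le\langle x'^2\rangle. \tag{12}
$$

Indeed, if $a_k$ are the coefficients of $x$ in the orthonormal Hermite basis, the three quantities are $a_1^2$, $\sum_{k\ge1}a_k^2$ and $\sum_{k\ge1}ka_k^2$.

Now let $n\ge2$ and suppose that (7) holds. Then (12) gives $q-1\le q/n$. The Cauchy–Schwarz inequality gives $\langle xx'\rangle\le q/\sqrt n$, which we insert in the average of the identity in (11). The two results are

$$
m^2\le q-1\le\frac1{n-1},\qquad s\Big(1-\frac{\theta q}{\sqrt n}\Big)\le m. \tag{13}
$$

Since $\theta q=|\Gamma|m\le|\Gamma|/\sqrt{n-1}$, it follows that

$$
T=\frac{q^{n/2}}s\ge\frac{(1+m^2)^{n/2}}m\Big(1+\frac\Gamma{\sqrt{n(n-1)}}\Big).
$$

The minimum of $(1+t)^n/t$ over $t>0$ is at $t=1/(n-1)$, and equals

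$$
(n-1)\Big(1+\frac1{n-1}\Big)^n>e(n-1).
$$

Hence $T>\sqrt{e(n-1)}+\Gamma\sqrt{e/n}$. This proves the first claim of (a), which is empty for $n=1$.

For $\Gamma=0$ and any $n\ge1$, normalization gives $x=e^{sz-s^2/2}$ and $q=e^{s^2}$, as in [4]. Thus $T^2=e^{ns^2}/s^2\ge en$. This completes the proof of (a). ∎

### D. Stability for short memory

We now treat $s,\theta\ge0$ as free parameters. The solution of (10) is continuous in all its arguments and is at most $e^{sz-c}$. It decreases strictly from $\infty$ to $0$ as $c$ increases. By monotone and dominated convergence, exactly one $c$ gives $\langle x\rangle=1$. This $c$ is continuous in $(s,\theta)$, and so are $q=\langle x^2\rangle$, $m=\langle x'\rangle$ and $\langle x'^2\rangle$. Inequality (12) still holds, so $0\le m/q\le1/2$.

Compare $x$ with $\ell=e^{sz-s^2/2}$ by the usual single-crossing argument [15]. Both have mean one, and $x/\ell$ is non-increasing by (10). So for some $z_0$ we have $x\ge\ell$ to the left of $z_0$ and $x\le\ell$ to the right. Since $x$ is non-decreasing, any differentiable convex function $\varphi$ satisfies

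$$
\varphi(x)-\varphi(\ell)\le\varphi'(x)(x-\ell)\le\varphi'(x(z_0))(x-\ell).
$$

Averaging gives

$$
\langle\varphi(x)\rangle\le\langle\varphi(\ell)\rangle,\qquad\text{and in particular}\quad q\le e^{s^2}. \tag{14}
$$

Let $T>\sqrt{en}$. For $s\le n^{-1/2}$ we have $q^{n/2}/T\le\sqrt e/T<n^{-1/2}$. The continuous map

$$
(s,\theta)\mapsto\big(q^{n/2}/T,\;-\Gamma m/q\big)
$$

therefore sends $[0,n^{-1/2}]\times[0,\tfrac12]$ into itself. By Brouwer's theorem it has a fixed point, at which $0<s<n^{-1/2}$. With $\chi=mq^{-n/2}$ and $\rho=Tc$, this solves (5) and (6). Finally, (11) gives $n\langle x'^2\rangle\le ns^2q<q$. This proves (b). ∎

## IV. Comparison with the generating-functional calculation

SFG reach (5)–(7) through a path integral, a saddle point in two-time order parameters, an effective process with memory, and a Fourier analysis of its fluctuations. Only static quantities survive in the answer. Appendix A1 obtains them directly from a Taylor expansion and the inverse of a block matrix.

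For large $p$, SFG assume that the order parameters scale as they do at $\Gamma=0$. They check that this is consistent by splitting the Gaussian integrals and using the asymptotics of the Lambert function. Here the scaling follows from (12). The argument applies to every solution, so it also excludes stable solutions with a different scaling. It gives bounds at each finite $p$ as well. For example, the threshold in (a) is positive for all $p\ge3$, which proves their observation that the boundary then never reaches $T=0$.

The Theorem is unconditional. The link between (5)–(7) and the finite game has the same scope as in [4]: these relations are necessary for the phase described by the fixed point ansatz. Our definition of that phase includes regularity conditions that a formal calculation leaves implicit. We do not prove that the ansatz holds throughout the stable region, or that the motion outside it is chaotic. In [4] both of those statements rest on simulations.

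## V. Conclusions

With many players, stability forces the variance of a player's weights to be at most $1/(p-2)$. Random payoffs spread the weights out, and only rapid forgetting keeps the spread this small. The two sides of the variance inequality (12) express these two facts. Together they give the threshold $\sqrt{e(p-1)}$ across the whole competitive range, with an error that vanishes as the number of players grows.

## Appendix

### A1. Cavity analysis

We prove the Proposition. Throughout, $X\approx Y$ means $X-Y\prec N^{-1/2}$, and $o(1)$ denotes a quantity tending to zero in probability.

*Preliminary bounds.* W.h.p., uniformly on any ball $\|\mathbf x\|\le C\sqrt N$,

$$
\|F\|=O(N^{1/2}),\qquad\|F'\|=O(1),\qquad\|F''\|=O(N^{-1/2}). \tag{A1}
$$

This is the standard net argument. The unit sphere of $\mathbb R^N$ has a $1/(2p)$-net of at most $(1+4p)^N$ points. The norm of the $p$-linear form $\Pi^\mu$ is at most twice its largest absolute value on $p$-tuples from the net. Each value is Gaussian with variance $N^{-n}$, so a union bound shows that the norm is $O(N^{(1-n)/2})$. Since $F$ has degree $n$, (A1) follows.

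Property 3 gives $\max x_i^\mu\prec1$. Hence $D$, $R$ and $M=I+JR$ are all $\prec1$.

*Adding an action.* Give each player a new action, labeled $0$, and draw the new payoffs according to (3). Multiplying all payoffs by $(1+1/N)^{-n/2}$ produces a game from the ensemble with $N+1$ actions. Tildes refer to this game, and we list its $p$ new coordinates first.

Let $P_\lambda^\mu(\mathbf x)$ be the sum of $\Pi^\mu_{\mathbf i}\prod_{\kappa\ne\lambda}x^\kappa_{i_\kappa}$ over the outcomes in which player $\lambda$ alone uses the new action. At the old fixed point, define $f\in\mathbb R^p$ and two $pN\times p$ matrices $u,v$, with columns $u_\lambda,v_\lambda$, by

$$
f_\lambda=P_\lambda^\lambda,\qquad
(u_\lambda)_i^\mu=\frac{\partial P_\lambda^\lambda}{\partial x_i^\mu},\qquad
(v_\lambda)_i^\mu=\frac{\partial P_\lambda^\mu}{\partial x_i^\mu}.
$$

Then

$$
\tilde F(0,\mathbf x)\approx(f,Q),\qquad
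\tilde F'(0,\mathbf x)\approx\begin{pmatrix}0&u^\top\\ v&J\end{pmatrix}. \tag{A2}
$$

Here the rescaling is negligible by (A1). The omitted $p\times p$ block is, given the old game, centered Gaussian with variances $O(1/N)$.

Given the old game, the triples $(f_\lambda,u_\lambda,v_\lambda)$ are centered Gaussian and independent for different $\lambda$. The variance of $f_\lambda$ is $\prod_{\kappa\ne\lambda}q^\kappa$. Thus $f_\lambda=q^{n/2}z_\lambda+o(1)$, with independent standard Gaussians $z_\lambda$. By (3), the conditional covariances of $u_\lambda$ and $v_\lambda$ satisfy

$$
\mathbb E[u_\lambda u_\lambda^\top]=\frac{C_\lambda}N,\qquad
\mathbb E[v_\lambda u_\lambda^\top]=\frac\Gamma n\,\frac{C_\lambda}N .
$$

The matrix $C_\lambda$ vanishes in block row and column $\lambda$. Its other blocks are

$$
C_\lambda^{\mu\mu}=I\prod_{\kappa\ne\lambda,\mu}q^\kappa,\qquad
C_\lambda^{\mu\nu}=\frac{\mathbf x^\mu\mathbf x^{\nu\top}}N\prod_{\kappa\ne\lambda,\mu,\nu}q^\kappa\quad(\mu\ne\nu).
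$$

The covariance of $v_\lambda$ is that of $u_\lambda$ with the off-diagonal blocks multiplied by $\Gamma/n$. All these covariances have norm $O(1/N)$. By Gaussian tail bounds, the largest entries of $u$, $v$ and $Mv$ are $\prec N^{-1/2}$, so the norms of these matrices are $\prec1$. Moreover,

$$
u^\top Rv=\Gamma q^{n-1}\chi\,I+o(1),\qquad
\|u_\lambda^\top R\|^2=nq^{n-1}S+o(1). \tag{A3}
$$

To see this, first take conditional means. The $n$ nonzero diagonal blocks of $C_\lambda$ give the stated limits. The off-diagonal blocks have rank one and bounded norm, so they contribute $\prec1/N$. Next, a quadratic form with matrix $H$ in a centered $d$-dimensional Gaussian vector with covariance $V$ has variance at most $2d\|H\|^2\|V\|^2$. Here this is $\prec1/N$, and (A3) follows.

*An approximate fixed point.* We look for weights $y\in(0,\infty)^p$ of the new actions such that

$$
T\ln y_\lambda+\rho^\lambda=f_\lambda+(u^\top Rvy)_\lambda. \tag{A4}
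$$

Up to $o(1)$ errors in its coefficients, this system consists of $p$ copies of (5). Since $\Gamma\chi\le0$, the left side of (5) increases from $-\infty$ to $\infty$ with positive derivative. So (5) defines a smooth function $x(z)$. The implicit function theorem, applied uniformly for $(z_\lambda)$ in compact sets, gives w.h.p. a solution $y_\lambda=x(z_\lambda)+o(1)$ of (A4).

As trial attractions in the enlarged game, take

$$
\hat Q=\big(f+u^\top Rvy,\;Q+Mvy\big).
$$

The entries of $Mvy$ are uniformly $\prec N^{-1/2}$. Expanding $\sigma$ to first order therefore leaves a relative error $\prec1/N$ in each old weight, and each $\rho^\lambda$ shifts by $\prec N^{-1/2}$. Including the new actions in the normalization causes a further relative change $\prec1/N$. Since $\|\mathbf x\|=O(\sqrt N)$, we obtain from (A4) that

$$
\tilde\sigma(\hat Q)\approx(y,\;\mathbf x+Rvy).
$$

This point is at distance $\prec1$ from $(0,\mathbf x)$. By (A1), (A2) and Taylor's theorem,

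$$
\tilde F(\tilde\sigma(\hat Q))\approx\big(f+u^\top Rvy,\;Q+(I+JR)vy\big)=\hat Q. \tag{A5}
$$

*The exact fixed point.* Put $\Phi(W)=W-\tilde F(\tilde\sigma(W))$ and $Y=\operatorname{diag}y$. Consider the ball of radius $N^{-1/4}$ about $\hat Q$. On this ball, each weight equals the corresponding entry of $(y,\mathbf x)$ times $1+O(N^{-1/4})$. The first formula in (4) gives, uniformly,

$$
\tilde\sigma'-\operatorname{diag}(Y/T,D)\prec N^{-1/4}.
$$

The weights thus stay at distance $\prec1$ from $(0,\mathbf x)$. By (A1) and (A2), again uniformly,

$$
\Phi'-B\prec N^{-1/4},\qquad
B=\begin{pmatrix}I&-u^\top D\\ -vY/T&I-JD\end{pmatrix}.
$$

The lower right block has inverse $M$, and its Schur complement is $\Sigma=I-u^\top RvY/T$. By (A3), $\Sigma$ is within $o(1)$ of a diagonal matrix with entries at least one. Hence $B^{-1}\prec1$, and the first block row of $B^{-1}$ is $\Sigma^{-1}(I,\;u^\top R)$.

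The map $W\mapsto W-B^{-1}\Phi(W)$ has Lipschitz constant $\prec N^{-1/4}$ on the ball. By (A5) it moves the center by $\prec N^{-1/2}$. W.h.p. it is therefore a contraction of the ball into itself, and $\Phi$ has a zero there. This fixed point of the enlarged game has $\tilde q^\mu=q+o(1)$, so it is the one singled out by property 1.

Its response matrix is $\tilde R=\tilde\sigma'(\Phi')^{-1}$. The first block row of this matrix is

$$
\big(TY^{-1}-u^\top Rv\big)^{-1}(I,\;u^\top R)+o(1).
$$

Now consider the new action of player 1. By (A3), its weight, its diagonal entry in $\tilde R$, and the squared length of its row of $\tilde R$ converge in distribution to

$$
x(z),\qquad g(z),\qquad g(z)^2\big(1+nq^{n-1}S\big), \tag{A6}
$$

respectively, where $g=q^{-n/2}x'$ as in Sec. III A.

*Self-consistency.* Let $\mathcal E$ be the event that the enlarged game has the fixed point of property 1, that the third moment of player 1's weights is at most $K_3$, and that $\tilde S^1\le S+1$. This event has probability tending to one and is unchanged by relabeling actions. On $\mathcal E$, a quantity attached to the new action therefore has the same expectation as its average over all of player 1's actions.

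In particular, on $\mathcal E$ the new weight has a bounded third moment, and the new diagonal response has a bounded second moment. So the weight, its square and the diagonal response are uniformly integrable. Their averages over actions are bounded on $\mathcal E$ and tend to $1$, $q$ and $\chi$. By (A6),

$$
\langle x\rangle=1,\qquad\langle x^2\rangle=q,\qquad\langle g\rangle=\chi,
$$

which is (6). Fatou's lemma, applied to the third quantity in (A6), gives

$$
S\ge\langle g^2\rangle\big(1+nq^{n-1}S\big).
$$

Since $S$ is finite and $\langle g^2\rangle>0$, this forces $nq^{n-1}\langle g^2\rangle<1$. That is (7) with strict inequality. ∎

### A2. Order parameters at the onset of instability

We prove part (c) of the Theorem. Let $n\ge2$.

*Existence.* We use the Poincaré–Miranda form of Brouwer's theorem [16]. Two continuous functions on a rectangle have a common zero if the first is $\le0$ on the left edge and $\ge0$ on the right, and the second is $\le0$ on the bottom edge and $\ge0$ on the top.

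In the setting of Sec. III D, take the functions $n\langle x'^2\rangle-q$ and $\theta+\Gamma m/q$, for $(s,\theta)\in[0,4]\times[0,\tfrac12]$. The second has the required signs because $0\le m/q\le1/2$. The first equals $-1$ at $s=0$.

Suppose that the first were $\le0$ at a point with $s=4$. Then (13) would hold there, since its derivation used only (7), (10) and normalization. This would give $m\le1$ and $q/\sqrt n\le\sqrt n/(n-1)\le\sqrt2$, and hence $4(1-1/\sqrt2)\le1$, which is false. So there is a common zero, and it has $s>0$. Setting $T=q^{n/2}/s$, $\chi=mq^{-n/2}$ and $\rho=Tc$ gives a marginal solution.

*Asymptotics.* For any marginal solution, $q=n\langle x'^2\rangle\le ns^2q$, so $s\ge n^{-1/2}$. By (13),

$$
s\Big(1-\frac1{\sqrt{n(n-1)}}\Big)\le m\le\sqrt{q-1}\le\frac1{\sqrt{n-1}}.
$$

Thus $s^2$, $m^2$ and $q-1$ all equal $1/n+O(n^{-2})$, and $q^{n/2}=\sqrt e+O(1/n)$. The claims for $q$, $T=q^{n/2}/s$ and $\chi=mq^{-n/2}$ follow.

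Averaging (10) gives $c=-\langle\ln x\rangle+\Gamma sm/q$. For $w>-1$ we have $\ln(1+w)\le w-w^2/2+w^3/3$. Combining this with (14), for $\varphi(x)=|x-1|^3$ and $\varphi(x)=-\ln x$, gives

$$
\frac{q-1}2-\frac{\langle|\ell-1|^3\rangle}3\le-\langle\ln x\rangle\le\frac{s^2}2 .
$$

Since $\langle|\ell-1|^3\rangle=O(s^3)$, we find $c=(\tfrac12+\Gamma)/n+O(n^{-3/2})$. Multiplying by $T$ gives the claim for $\rho$. ∎

## References

[1] M. Opper and S. Diederich, Phys. Rev. Lett. **69**, 1616 (1992).

[2] Y. Sato, E. Akiyama and J. D. Farmer, Proc. Natl. Acad. Sci. USA **99**, 4748 (2002).

[3] T. Galla and J. D. Farmer, Proc. Natl. Acad. Sci. USA **110**, 1232 (2013).

[4] J. B. T. Sanders, J. D. Farmer and T. Galla, *The prevalence of chaotic dynamics in games with many players*, Sci. Rep. **8**, 4902 (2018); arXiv:1612.08111.

[5] D. Chan, B. de Keijzer, T. Galla, S. Leonardos and C. Ventre, *Asymptotic extinction in large coordination games*, arXiv:2412.15461.

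[6] D. Chan and T. Galla, *Complex dynamics in the Sherrington–Kirkpatrick game*, arXiv:2607.02422.

[7] M. Mézard, G. Parisi and M. A. Virasoro, *Spin Glass Theory and Beyond* (World Scientific, 1987).

[8] G. Bunin, Phys. Rev. E **95**, 042414 (2017).

[9] I. Akjouj, W. Hachem, M. Maïda and J. Najim, arXiv:2302.07820; M.-Y. Gueddari, W. Hachem and J. Najim, arXiv:2402.08271.

[10] N. El Karoui, Probab. Theory Relat. Fields **170**, 95 (2018).

[11] C. Camerer and T.-H. Ho, Econometrica **67**, 827 (1999).

[12] Y. Sato and J. P. Crutchfield, Phys. Rev. E **67**, 015206(R) (2003).

[13] H. Chernoff, Ann. Probab. **9**, 533 (1981).

[14] T. Cacoullos, Ann. Probab. **10**, 799 (1982).

[15] S. Karlin and A. Novikoff, Pacific J. Math. **13**, 1251 (1963).

[16] W. Kulpa, Amer. Math. Monthly **104**, 545 (1997).
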